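# A Short Proof of Instrumental Variable Identification in a Nonlinear Errors-in-Variables Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Schennach (2007) showed that instruments identify a nonparametric regression with a mismeasured regressor. In her model the true regressor is an observed index with full support minus an independent disturbance. The disturbance has a mean and a nonvanishing characteristic function, and the support of the regression function's Fourier transform is a symmetric interval. The existing proofs multiply and divide generalized functions.

This paper derives identification from the commutativity of convolution and an elementary contraction estimate. The polynomial case is included, and the closed-form solution is recovered wherever its terms are defined. The proof assumes that the defining integrals converge absolutely and that a growth condition holds. That condition is automatic under the decomposition into ordinary and singular parts that Schennach uses, and also under her primitive moment condition. An example shows that it cannot be dropped.

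## 1 Introduction

In a linear regression, an instrument removes the effect of measurement error by a one-line calculation. Amemiya (1985) observed that the calculation fails for a nonlinear regression function $g$. Hausman, Ichimura, Newey, and Powell (1991) solved the problem for polynomials. Newey (2001) proposed that $E[y|z]$ and $E[xy|z]$, where $z$ is the projection of the regressor on the instruments, might determine $g$ in general. Wang and Hsiao (2011) treated integrable specifications. Schennach (2007) obtained the general nonparametric result, with a closed form for $g$. Her Theorem 1 is the subject of this paper. (Numbered references to her work follow its working-paper version.)

Schennach takes Fourier transforms, splits them into ordinary and singular parts, and divides the ordinary parts. She refers the polynomial case to Hausman, Ichimura, Newey, and Powell (1991). Zinde-Walsh (2009, 2010) pointed out that the splitting need not exist, and gave the closest earlier proof that avoids it. That proof relies on a theory of products of generalized functions with continuous functions, an exchange formula for those products, and passages between several spaces of generalized functions. It leaves out polynomials.

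The present proof of identification needs neither the splitting nor these products. If $F$ is the distribution of the disturbance and $dG(u)=u\,dF(u)$, the data reveal $g*F$ and $g*G$. Two observationally equivalent structures therefore satisfy

$$g_1*(G_1*F_2-F_1*G_2)=g_2*G_2*F_2-g_2*F_2*G_2=0. \tag{1}$$

The transform of the measure in parentheses is a constant times the Wronskian of the two characteristic functions. By Lemma 1 below, it vanishes on the support of the transform of $g_1$. In the leading case that support is $\mathbb R$, so $F_1=F_2$. Then $(g_1-g_2)*F_2=0$, and the same lemma gives $g_1=g_2$. The remaining work concerns bounded supports and isolated singularities.

The ingredients have a history. Equation (1) is a form of the cross-relation used in blind channel identification (Xu, Liu, Tong, and Kailath (1995)). Recovering a characteristic function from its logarithmic derivative is Schennach's idea in this model, in the tradition of Kotlarski (1967). Lemma 1 is the Tauberian theorem of Wiener (1932), with weights as in Beurling (1938). It is proved here in full by the classical dilation device (see Rudin (1962), Section 2.6). Related tools have been used to study completeness by Mattner (1992), whose local convolution theorem is akin to Lemma 2(b), and by D'Haultfœuille (2011).

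## 2 Review of Convolutions and Spectra

Generalized functions are tempered distributions, and measures are finite and possibly complex. Let $\mathcal I$ be the set of functions $f$ with $\int|f(t)|(1+|t|)^{-n}dt<\infty$ for some $n$. Each $f\in\mathcal I$ has a generalized Fourier transform $\hat f(\zeta)=\int f(t)e^{i\zeta t}dt$. The support of $\hat f$ is the *spectrum* of $f$, written $\operatorname{sp}f$.

**Definition 1** A *filter* is a function $s$ whose transform is smooth and compactly supported. The convolution $f*\mu(z)=\int f(z-u)\,d\mu(u)$ *exists* if both $f$ and $|f|*|\mu|$ belong to $\mathcal I$.

The following facts are standard (see Hörmander (1990)).

- For $f\in\mathcal I$ and a filter $s$, the function $f*s$ is continuous and polynomially bounded, with transform $\hat f\hat s$. Hence $\hat f$ vanishes on an open set $U$ exactly when $f*s=0$ for every filter with $\operatorname{sp}s\subset U$.
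- If $\operatorname{sp}f\subset\{\xi\}$, then $f(t)=e^{-i\xi t}p(t)$ for a polynomial $p$.
- If $f*\mu$ exists, then so does $(f*s)*\mu$, and it equals $(f*\mu)*s$ by Fubini's Theorem.

Two further notions are needed to state the closed form. A generalized function $b$ has *order at most $N$* on $U$ if it extends continuously to the compactly supported $C^N$ functions on $U$. Its product with $\psi\in C^N(U)$ is then *defined* on $U$ by $\langle b\psi,\chi\rangle=\langle b,\psi\chi\rangle$. Also, $b$ has the *ordinary component* $b_o$ if, outside some locally finite set, it coincides with a locally integrable function $b_o$.

## 3 Identification

The model is

$$\begin{aligned}
y&=g(x^*)+\Delta y, &\quad& E[\Delta y|z,u]=0,\\
x&=x^*+\Delta x, && E[\Delta x|z,u,\Delta y]=0,\\
x^*&=z-u, && u\text{ independent of }z,\quad E|u|<\infty,\quad E[u]=0.
\end{aligned}\tag{2}$$

Only the scalars $x,y,z$ are observed. As in Schennach's paper, $z$ has a positive density on $\mathbb R$, and $E[y|z]$ and $E[xy|z]$ exist. Functions that agree almost everywhere are not distinguished.

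Let $F$ be the distribution of $u$ and let $dG(u)=u\,dF(u)$. Since $z-x=u-\Delta x$, conditioning first on $(z,u,\Delta y)$ and then on $(z,u)$ gives

$$m(z):=E[y|z]=g*F(z),\qquad r(z):=E[(z-x)y|z]=g*G(z). \tag{3}$$

Write $\gamma=\hat g$, $\varepsilon_y=\hat m$, $\varepsilon_{(z-x)y}=\hat r$ and $\phi=\hat F$. Then $\phi\in C^1$ and $\hat G=-i\phi'$.

The first lemma is the only estimate in the proof.

**Lemma 1** *Let $k\ge0$, let $|f(t)|\le C(1+|t|)^k$, and let $\int(1+|u|)^k\,d|\mu|(u)<\infty$. If $f*\mu=0$, then $\hat\mu=0$ on $\operatorname{sp}f$.*

**Proof.** Suppose $\hat\mu(\zeta)\neq0$. After multiplying $f$ and $\mu$ by $e^{i\zeta t}$ and rescaling $\mu$, we may take $\zeta=0$ and $\mu(\mathbb R)=1$. Fix a filter $K$ with $\hat K=1$ on $[-1,1]$, and put $K_\delta(t)=\delta K(\delta t)$ for $0<\delta\le1$.

Let $v=f*s$, where $s$ is any filter with $\operatorname{sp}s\subset(-\delta,\delta)$. Then $v*K_\delta=v$ and $v*\mu=0$, so

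$$v(z)=\iint v(z-t)\,[K_\delta(t)-K_\delta(t-u)]\,dt\,d\mu(u).$$

The number $A=\sup_z|v(z)|(1+\delta|z|)^{-k}$ is finite. Using $1+\delta|z-t|\le(1+\delta|z|)(1+\delta|t|)$ and rescaling $t$, we obtain

$$A\le A\iint|K(t)-K(t-\delta u)|\,(1+|t|)^k\,dt\,d|\mu|(u).$$

The inner integral is at most a constant times $(1+|u|)^k$, and it tends to $0$ with $\delta$. By dominated convergence, the double integral is less than $1$ for small $\delta$. Then $A=0$ for every such $s$, so $0\notin\operatorname{sp}f$. ∎

The second lemma serves for bounded spectra and for the closed form.

**Lemma 2** *Suppose that $f*\mu$ exists.*

*(a) If $\hat\mu=0$ on a closed interval $J$ of positive length that contains $\operatorname{sp}f$, then $f*\mu=0$.*

*(b) The transform of $f*\mu$ equals $\hat f\hat\mu$ on any open set where this product is defined.*

**Proof.** It suffices to treat $f*s$ for filters $s$ with short spectrum. We may thus assume that $\operatorname{sp}f$ is compact and, in (a), of diameter less than the length of $J$.

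Let $\rho$ be a smooth compactly supported probability density, let $\rho_\delta(\xi)=\rho(\xi/\delta)/\delta$, and put $f_\delta(t)=f(t)\hat\rho(-\delta t)$. Its transform $\hat f*\rho_\delta$ is smooth and compactly supported. So $f_\delta$ is integrable, and $f_\delta*\mu$ has the ordinary transform $(\hat f*\rho_\delta)\hat\mu$. Since $|f_\delta|\le|f|$ and $f_\delta\to f$ pointwise, dominated convergence gives $f_\delta*\mu\to f*\mu$ as generalized functions when $\delta\to0$.

For (a), take $\rho$ supported in $[0,1]$ or in $[-1,0]$, so as to spread $\operatorname{sp}f$ toward an end of $J$ that it does not reach. For small $\delta$ the support of $\hat f*\rho_\delta$ stays in $J$, so $f_\delta*\mu=0$.

For (b), mollifications of a compactly supported $C^N$ function converge in $C^N$. Hence $\langle\hat f*\rho_\delta,\hat\mu\chi\rangle\to\langle\hat f,\hat\mu\chi\rangle$ for each smooth $\chi$ with compact support in the open set. ∎

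We now state the assumptions.

**Assumption 1** *$\phi$ has no real zeros.*

**Assumption 2** *Either $g=0$, or $\operatorname{sp}g=J:=[-\bar\zeta,\bar\zeta]$ for some $\bar\zeta\in[0,\infty]$, where $J=\mathbb R$ if $\bar\zeta=\infty$.*

Schennach asks that $\gamma$ vanish outside $J$ and be nonzero almost everywhere in $J$, which implies Assumption 2. The formulation by supports is that of Zinde-Walsh (2009).

**Assumption 3** *(i) The convolutions $g*F$ and $g*G$ exist. (ii) There are $k\ge0$ and a locally finite set $S$ such that $E|u|^{k+1}<\infty$ and $g*s(t)=O(|t|^k)$ for every filter $s$ whose spectrum avoids $S$.*

Schennach's Assumption 3 asks that $\gamma$, $\varepsilon_y$ and $\varepsilon_{(z-x)y}$ be well defined. Part (i) reads this as absolute convergence of the defining integrals against test functions, which her Lemma 1 invokes to apply Fubini's Theorem. Part (ii) is not displayed in her assumption, but it holds in both of the settings she works with.

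- Her theorem and its proof take $\gamma$ to be an ordinary function plus delta function derivatives. Whenever $\gamma$ has an ordinary component, part (ii) holds with $k=0$ and $S$ the exceptional set, because $\gamma\hat s$ is then integrable and $g*s$ is bounded. **Only $E|u|<\infty$ is required here, whatever the singularities on $S$.**
- Her primitive sufficient condition is that the tails of $g$ are $O(|t|^k)$ and $E|u|^{k+1}<\infty$. For locally integrable $g$, this gives both parts with $S=\emptyset$, whether or not $\gamma$ has an ordinary component.

**Theorem 1** *Let Assumptions 1–3 hold in Model (2).*

*(i) The function $g$ is identified. Two structures that satisfy the assumptions, each with its own $\bar\zeta$, $k$ and $S$, and that share $m$ and $r$, have the same $g$.*

*(ii) Suppose that $\bar\zeta>0$ and that $\gamma$ has an ordinary component which is nonzero almost everywhere in $J$. Then $\varepsilon_y$ and $\varepsilon_{(z-x)y}$ have ordinary components. The transform $\gamma$ of $g$ vanishes on every open set where $\varepsilon_y$ does, and*

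$$\gamma(\zeta)=\varepsilon_y(\zeta)\exp\left(-\int_0^\zeta\frac{i\,\varepsilon_{(z-x)y,o}(\xi)}{\varepsilon_{y,o}(\xi)}\,d\xi\right) \tag{4}$$

*on every open set where the product $\gamma\phi$ is defined. Only the values of the exponential on $J$ matter.*

**Proof.** *Step 1: $F$ can be cancelled.* Let $h*F$ exist, and let $h*s=O(|t|^k)$ whenever $\operatorname{sp}s$ avoids $S$. We claim that

$$h*F=0\quad\Longrightarrow\quad h=0. \tag{5}$$

For such $s$, Lemma 1 and Assumption 1 give $h*s=0$. Hence $\operatorname{sp}h\subset S$.

Given $\xi\in S$, take a filter with $\hat s(\xi)\ne0$ whose spectrum contains no other point of $S$. Then $h*s=e^{-i\xi t}p(t)$ for a polynomial $p$, and $(h*s)*F=0$ reads $E[e^{i\xi u}p(z-u)]=0$. If $p\neq0$, absolute convergence gives $u$ moments up to the degree of $p$. The left side is then a polynomial whose leading coefficient is $\phi(\xi)$ times that of $p$, a contradiction. So $\xi\notin\operatorname{sp}h$, which proves (5).

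Applying (5) to $h=g*s$, for any filter $s$, shows that $m*s=0$ exactly when $g*s=0$. Therefore

$$\operatorname{sp}g=\operatorname{sp}m. \tag{6}$$

*Step 2: the Wronskian.* Let $(g_1,F_1)$ and $(g_2,F_2)$ share $m$ and $r$. By Equation (6), either $g_1=g_2=0$ and we are done, or both have the same spectrum $J$. Label them so that $k_1\le k_2$, and put $S=S_1\cup S_2$ and $W=G_1*F_2-F_1*G_2$. Since $i\hat W=\phi_1'\phi_2-\phi_1\phi_2'$,

$$\frac{\phi_1(\zeta)}{\phi_2(\zeta)}=1+i\int_0^\zeta\frac{\hat W(\xi)}{\phi_2(\xi)^2}\,d\xi. \tag{7}$$

Let $f_j=g_j*s$, where $\operatorname{sp}s$ avoids $S$. By Equation (3), $f_1*F_1=f_2*F_2$ and $f_1*G_1=f_2*G_2$. Hence

$$f_1*W=f_2*G_2*F_2-f_2*F_2*G_2=0. \tag{8}$$

Fubini's Theorem applies because $f_j=O(|t|^{k_j})$, all four measures have absolute moments of order $k_1$, and $F_2,G_2$ have absolute moments of order $k_2$. Lemma 1, with $s$ varying, now gives $\hat W=0$ on $J\setminus S$.

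*Step 3: $g_1*F_2$ exists and equals $m$.* Suppose first that $\bar\zeta>0$. Then $\phi_1=\phi_2$ on $J$ by Equation (7). If $J=\mathbb R$, this says $F_1=F_2$.

If $J$ is bounded, take $s=|s_0|^2$, where $s_0\ne0$ is a filter with spectrum in $J/2$. Then $F_1*s=F_2*s$, so $(|g_1|*F_2)*s=(|g_1|*F_1)*s$ is polynomially bounded. As $s$ is nonnegative and bounded away from zero on an interval, $|g_1|*F_2\in\mathcal I$. Lemma 2(a) then gives $g_1*(F_1-F_2)=0$.

Suppose next that $\bar\zeta=0$. Then $g_1$ and $g_2$ are polynomials, both of the degree $d$ of $m$. By Assumption 3(i), $F_1$ and $F_2$ have absolute moments of order $d+1$. So Equation (8) holds with $f_j=g_j$:

$$0=g_1*W=\sum_{l=0}^d\frac{(-1)^l}{l!}\,g_1^{(l)}\int u^l\,dW(u).$$

The derivatives $g_1^{(l)}$ are linearly independent, so these moments of $W$ vanish and $\hat W(\zeta)=o(|\zeta|^d)$ at $0$. By Equation (7), $\phi_1-\phi_2=o(|\zeta|^d)$. Thus $F_1$ and $F_2$ share their moments up to order $d$, and $g_1*F_2=g_1*F_1$.

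*Step 4: identification.* By Step 3, $(g_1-g_2)*F_2=0$. Implication (5), with $F_2$, $k_2$ and $S$, gives $g_1=g_2$. This proves (i).

*Step 5: the closed form.* Outside the exceptional set of $\gamma$, Lemma 2(b) with $N=0$ gives

$$\varepsilon_{y,o}=\gamma_o\phi,\qquad i\,\varepsilon_{(z-x)y,o}=\gamma_o\phi'.$$

The integrand in Equation (4) therefore agrees almost everywhere in $J$ with the continuous function $\phi'/\phi$. Since $\phi(0)=1$, the exponential equals $1/\phi$ on $J$.

On an open set where $\gamma$ has order at most $N$ and $\phi\in C^N$, Lemma 2(b) gives $\varepsilon_y=\gamma\phi$. Multiplying by the $C^N$ function $1/\phi$ yields Equation (4). Any other $C^N$ continuation beyond $J$ gives the same product. Indeed, a compactly supported generalized function of order at most $N$ annihilates every $C^N$ function that vanishes on its support together with $N$ derivatives (Hörmander (1990), Theorem 2.3.3). The assertion about where $\gamma$ vanishes is Equation (6). ∎

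The proviso that $\gamma\phi$ be defined is Schennach's requirement that $\phi$ have enough derivatives at the singular points. Elsewhere it always holds. It also holds at a singular point $\xi$ near which $\gamma_o$ is integrable. There, delta derivatives of highest order $d$ make a suitable $g*s$ equal to a bounded function plus $e^{-i\xi t}p(t)$ with $\deg p=d$. Assumption 3(i) then forces $E|u|^d<\infty$, so $\phi\in C^d$. Part (i) of the theorem needs no such proviso.

Finally, existence of the three Fourier transforms is not enough by itself.

**Theorem 2** *There are two structures with different regression functions and the same distribution of $(x,y,z)$, both satisfying Model (2) and Assumptions 1, 2 and 3(i), with $\bar\zeta=\infty$ and with $g$, $m$ and $r$ polynomially bounded.*

The construction is in the Appendix and plays no role in the proof of Theorem 1. It shows that some condition such as Assumption 3(ii) must be understood in Schennach's theorem, where the decomposition supplies it. The same applies to Theorem 1 of Zinde-Walsh (2009), whose Assumptions 1–3 the example meets.

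## 4 Conclusion

Under Assumptions 1–3, the two observable conditional expectations are convolutions of the same function with two related measures. Commuting the convolutions produces a Wronskian, and one contraction estimate serves both to make the Wronskian vanish and to cancel the disturbance. Ordinary components and products with nonsmooth functions enter only in writing down the closed form. Schennach's results on root $n$ estimation are separate and have not been revisited.

## A Proofs

**Proof of Theorem 2.** Put $N_j=2^{2^j}$ for $j\ge1$. Let $u$ take each of the values $\pm N_j$ with probability $N_j^{-2}$, and the value $0$ otherwise. Then $E[u]=0$ and $E|u|<1$. Also $\phi>0$, because $P(u=0)>1/2$.

We first construct $h\ne0$ such that, for every real $z$,

$$E[h(z-u)]=E[u\,h(z-u)]=0. \tag{9}$$

Let $h_0$ be the indicator of $[-1,1]$, and let $h_j=h_{j-1}+D_j$, where

$$D_j(z\mp N_j)=-\tfrac12N_j^2\,E\big[(1\pm u/N_j)\,h_{j-1}(z-u)\big]\quad\text{for }|z|\le N_j/4,$$

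and $D_j=0$ elsewhere.

For $|z|\le N_j/4$, the only atoms $u$ at which $D_j(z-u)$ can be nonzero are $\pm N_j$. Substitution shows that $h_j$ satisfies Equation (9) for these $z$. Consequently, for the same $z$ and every $l>j$, we have $D_l(z\mp N_l)=0$, and hence $D_l(z-u)=0$ at all atoms. The limit $h=\lim h_j$ exists because $D_j$ vanishes on $(-3N_j/4,3N_j/4)$. It equals $1$ on $[-1,1]$, and $h(z-u)=h_j(z-u)$ at all atoms when $|z|\le N_j/4$. This gives Equation (9).

The recursion gives $\sup|h_j|\le N_j^2\sup|h_{j-1}|$, so $\sup|h_j|\le N_j^4$. The least $j$ with $|z|\le N_j/4$ has $N_j\le4+16z^2$. Thus, at every atom $u$, including $0$,

$$1+|h(z-u)|\le M(z):=1+(4+16z^2)^4.$$

The functions $e^{-t^2}+\lambda h(t)$, for $\lambda\in[0,1]$, are therefore polynomially bounded and satisfy Assumption 3(i). They share the same bounded $m$ and $r$. On each interval with rational endpoints, the transform can vanish for at most one $\lambda$, since otherwise a Gaussian would vanish there. So all but countably many of these functions have spectrum $\mathbb R$. Choose two of them, $g_1\neq g_2$.

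It remains to match the whole observed distribution. Let $z$ be standard normal, and let $u_j\sim F$ be independent of $z$. In structure $j$, let $y=\pm M(z)$ with conditional probabilities $\frac12\big(1\pm g_j(z-u_j)/M(z)\big)$. Then $E[y|z,u_j]=g_j(z-u_j)$.

The distribution of $(z,y)$ and the function $v=E[u_j|z,y]$ depend on $g_j$ only through $m$ and $r$, so they are the same in both structures. Realize the two structures with a common $(z,y)$, taking $u_1$ and $u_2$ conditionally independent given $(z,y)$, and set

$$x=z-u_1-u_2+v.$$

In the first structure $\Delta x=v-u_2$, which has mean zero given $(z,u_1,y)$. The second structure is symmetric. The same $(x,y,z)$ thus satisfies Model (2) with both $g_1$ and $g_2$. ∎
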